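# SHARP SAMPLE COMPLEXITY OF THE MEAN-FIELD LANGEVIN MINIMIZER ON ANISOTROPIC PARITY, AND WHEN KERNELS BEAT IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nitanda, Oko, Suzuki and Wu (2024) proved that the mean-field Langevin dynamics (MFLD) learns $k$-sparse parity from about $d_{\rm eff}$ samples when the relevant coordinates are among the most prominent. Here $d_{\rm eff}$ is the effective dimension of the input. We prove a matching lower bound for the network to which MFLD converges, with $k\ge2$, the output scale and the prior variance held fixed. At their regularization strength, its error is at least $1/4-o(1)$ whenever $n\to\infty$ and $n=o(d_{\rm eff})$. For $n\le d_{\rm eff}^{1-\delta}$ this holds at every regularization strength. The reason is that the network is then asymptotically a linear classifier.

Kernel methods can do better. In the spiked model with $d_{\rm eff}\asymp d^{1-\alpha}$, a Gaussian kernel with a suitable bandwidth needs only $O(1+d^{k(1-2\alpha)})$ samples. When $\alpha<1/2$ and the variance ratio is an even integer, no rotationally invariant kernel has a smaller exponent. In that model, feature learning by MFLD therefore wins for $\alpha<\frac{k-1}{2k-1}$ and loses for $\frac{k-1}{2k-1}<\alpha<1$.

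## 1 INTRODUCTION

A two-layer network in the mean-field regime is an average of neurons,

$$f_\mu(z)=\int h_\vartheta(z)\,\mu(d\vartheta).$$

Noisy gradient descent on its parameters is described by the mean-field Langevin dynamics, which converges to the minimizer of an entropy-regularized risk (Hu et al., 2019; Nitanda et al., 2022; Chizat, 2022). Sparse parity is a standard test of what this minimizer gains from learning features. On the isotropic hypercube it learns from about $d$ samples for every fixed degree $k$ (Suzuki et al., 2023), while standard kernels need about $d^k$ (Wei et al., 2019; Nitanda et al., 2024).

**Structured data.** Nitanda et al. (2024) showed that $d$ can be replaced by $d_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|$ when the input covariance $\Sigma$ is aligned with the target. Mousavi-Hosseini et al. (2025) obtained such guarantees for multi-index models, and Shang et al. (2026) studied the geometry of the learned measure. For kernels, Nitanda et al. give a classification lower bound, which they summarize as $d_{\rm eff}^k$. This agrees with the regression theory of Ghorbani et al. (2020); see also Wortsman and Loureiro (2025).

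Two questions remain. Does MFLD need $d_{\rm eff}$ samples? Does it beat every rotationally invariant kernel? We know of no earlier lower bound of order $d_{\rm eff}$ for MFLD on anisotropic data. Arguments based on rotation invariance alone (Ng, 2004) cannot give one, because we will exhibit an invariant method that needs far fewer samples.

### 1.1 OUR CONTRIBUTIONS

We use the architecture, loss and axis-aligned data of Nitanda et al. (2024).

- **Below $d_{\rm eff}$ the network is linear.** Under Assumption 1, the MFLD minimizer is approximately an increasing function of a weighted difference of the two class sums (Theorem 1). It therefore fails on aligned parity, even with the best decision threshold (Theorem 2). The sample bound of Nitanda et al. is thus sharp up to its $\log\log$ factor, and tuning the regularization strength cannot lower its exponent.

- **The separation from kernels can reverse.** A Gaussian kernel vote learns from $O(\prod_{j\le k}\|\Sigma\|_F^2/\Sigma_{jj}^2)$ samples (Theorem 3). In the spiked model with $\alpha=1/2$ this is a constant, while MFLD needs about $\sqrt d$.

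- **The crossover is exact.** For spikes with an even integer variance ratio, this vote has the optimal exponent among all rotationally invariant kernels. No smoothness or norm bound is assumed (Theorem 4).

| method | result type | sample size | source |
|---|---|---|---|
| MFLD minimizer | upper bound | $d^{1-\alpha}$ | Nitanda et al. (2024) |
| MFLD minimizer | lower bound | $d^{1-\alpha}$ | Theorem 2 |
| kernels with fixed positive Taylor coefficients | lower bound | $d^{\lfloor k(1-\alpha)\rfloor}$ | Nitanda et al. (2024) |
| Gaussian kernel, tuned bandwidth | upper bound | $1+d^{k(1-2\alpha)}$ | Theorem 3 |
| all invariant kernels ($\alpha<1/2$, even ratio) | lower bound | $d^{k(1-2\alpha)}$ | Theorem 4 |

Table 1: Samples needed for small constant error in the spiked model. Lower bounds are stated up to a factor $d^{\delta}$, and iterated logarithms are omitted.

The closest precedent for Theorem 1 is Frei et al. (2023). They show that max-margin leaky ReLU networks have linear decision boundaries when $n\max_{i\ne j}|\langle z_i,z_j\rangle|$ is small. For our data that condition forces $n\lesssim\sqrt d$. We treat a non-homogeneous network at positive temperature and go up to $d_{\rm eff}$.

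Xu et al. (2024) show that gradient descent on a ReLU network can leave a linear phase and learn nearly orthogonal XOR data, so the training method matters. Petrini et al. (2022) found that feature learning can lose to kernels on smooth regression targets. Muthukumar et al. (2021) showed that spiked classification can be easier than regression in linear models.

## 2 PROBLEM SETTING

**Definition 1 (anisotropic $k$-parity).** Fix $k\ge2$, and let $s_j>0$ satisfy $\sum_{j=1}^ds_j^2=1$. For $x$ uniform on $\{\pm1\}^d$, the input and label are

$$z=(s_1x_1,\dots,s_dx_d),\qquad y=x_1\cdots x_k .$$

Put $\Sigma=\operatorname{diag}(s_j^2)$ and $d_{\rm eff}=1/\|\Sigma\|$. The problem is *aligned* if $\min_{j\le k}s_j^2\ge c\|\Sigma\|$ for a constant $c>0$.

**Example 1 (spiked covariance).** Take $s_j^2\propto\theta$ for $j\le k$ and $s_j^2\propto1$ otherwise, where the variance ratio is $\theta\asymp d^\alpha$.

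**Example 2 (power law).** Take $s_j^2\propto j^{-\alpha}$.

For $0<\alpha<1$, both examples are aligned and have $d_{\rm eff}\asymp d^{1-\alpha}$.

We observe $n$ independent samples $(z_i,y_i)$. A function $f$ predicts $+1$ exactly where $f>0$, and $\operatorname{err}(f)$ is its probability of error on a fresh sample. All limits are taken as $d\to\infty$.

**Mean-field network.** A neuron with parameter $\vartheta=(w,b,b')\in\mathbb R^{d+2}$ computes

$$h_\vartheta(z)=\tfrac{\bar R}{3}\big[\tanh(\langle w,z\rangle+b)+2\tanh b'\big].$$

The empirical risk is $L(\mu)=\frac1n\sum_i\log(1+e^{-y_if_\mu(z_i)})$.

## 3 MEAN-FIELD LANGEVIN DYNAMICS

Let $\nu=N(0,I/(2\lambda_1))$. MFLD with temperature $\lambda$ and weight decay $\lambda\lambda_1$ converges to the unique minimizer $\mu_\lambda$ of

$$L(\mu)+\lambda\,\mathrm{KL}(\mu\|\nu).$$

Write $f_\lambda=f_{\mu_\lambda}$. The minimizer satisfies the Gibbs equation (Hu et al., 2019)

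$$\frac{d\mu_\lambda}{d\nu}(\vartheta)\propto\exp\Big(\frac1{n\lambda}\sum_i\frac{y_ih_\vartheta(z_i)}{1+e^{y_if_\lambda(z_i)}}\Big).\tag{1}$$

We use the following guarantee only for comparison.

**Proposition 1 (Nitanda et al., 2024, Theorem 1).** For an aligned problem, take $\bar R=k$, a constant $\lambda_1$ and a suitable $\lambda\asymp1/d_{\rm eff}$. With probability $1-\delta$,

$$\operatorname{err}(f_\lambda)\lesssim\frac{d_{\rm eff}}n\big(\log(1/\delta)+\log\log n\big).$$

## 4 MAIN RESULT: A LOWER BOUND UNDER STRUCTURED DATA

**Assumption 1.** The numbers $k\ge2$, $\bar R>0$ and $\lambda_1>0$ are fixed, and $n\to\infty$. One of the following holds for some fixed $c>0$ or $\delta>0$:

- (i) $n=o(d_{\rm eff})$, and $\lambda$ ranges over $[c/d_{\rm eff},\infty)$;
- (ii) $n\le d_{\rm eff}^{1-\delta}$, and $\lambda$ ranges over $(0,\infty)$.

**Theorem 1 (linearity).** Under Assumption 1, the following holds with probability $1-o(1)$, uniformly over $\lambda$ in its range. There are a strictly increasing function $\Phi$ and numbers $v_+,v_->0$ with $\max v_\pm=1$ such that

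$$f_\lambda(z)=\Phi\Big(v_+\sum_{y_i=1}\langle z_i,z\rangle-v_-\sum_{y_i=-1}\langle z_i,z\rangle+o\big(\sqrt n\,\|\Sigma\|_F\big)\Big)$$

for all $z$ outside a set of probability $o(1)$.

Each of the two sums has typical size $\sqrt n\|\Sigma\|_F$, so the error term is of lower order.

**Theorem 2 (lower bound).** Suppose Assumption 1 holds and the problem is aligned. With probability $1-o(1)$,

$$\inf_\lambda\ \inf_{t\in\mathbb R}\ \operatorname{err}(f_\lambda-t)\ge\tfrac14-o(1).$$

If $\|\Sigma\|=o(\|\Sigma\|_F)$, as in both examples for $\alpha<1/2$, the bound improves to $\frac12-o(1)$.

Three comments are in order.

- The bound is uniform in $\lambda$, so it covers data-dependent choices such as cross-validation.

- Showing that $f_\lambda$ has small correlation with $y$ would not suffice, because a tiny function can have the right sign everywhere. Theorem 1 identifies the leading term, however small it is.

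- The theorems concern the minimizer, which is also the object of Proposition 1. They do not cover early stopping, narrow networks, or values of $\bar R$ and $\lambda_1$ that vary with $d$.

**Idea of the proof.** In terms of the training preactivations, the inputs enter the objective only through the covariance of a Gaussian prior. Replacing that covariance by the identity gives a reference problem that treats all samples of a class alike. Convexity bounds the relative entropy between the two minimizers. This bound can diverge, but its effect on a random test point is of relative size $o(1)$ when $n=o(d_{\rm eff})$. Finally, $\tanh$ is increasing, so the linear term in the prediction cannot cancel. Appendices A and B give the details.

## 5 KERNEL BOUNDS FOR ANISOTROPIC PARITY

Consider the classical window classifier (Parzen, 1962)

$$f_{\rm ker}(z)=\sum_iy_i\exp\Big(-\frac{\|z-z_i\|^2}{2\|\Sigma\|_F}\Big).$$

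**Theorem 3.** For every problem in Definition 1 and every $n$,

$$\mathbb E\operatorname{err}(f_{\rm ker})\le\frac en\prod_{j\le k}\frac{2\|\Sigma\|_F^2}{s_j^4}.$$

In both examples $\|\Sigma\|_F^2/s_1^4\asymp1+d^{1-2\alpha}$, apart from a logarithm for the power law at $\alpha=1/2$. There is no conflict with the lower bound of Nitanda et al. (2024), since the Taylor coefficients of this kernel grow with $d$.

**Theorem 4.** In Example 1, let $0<\alpha<1/2$, let $\theta$ be an even integer, and let $n\le d^{k(1-2\alpha)-\delta}$ for a fixed $\delta>0$. There is $c=c(k,\alpha)>0$ such that, with probability $1-o(1)$, every function

$$f(z)=\sum_{i=1}^ng_i(\langle z,z_i\rangle),\qquad g_i:\mathbb R\to\mathbb R\text{ arbitrary},$$

has $\operatorname{err}(f)\ge c$.

A statement about all kernels needs some arithmetic condition. Scale the irrelevant coordinates to $\pm1$, and suppose $\theta\in\frac12+\mathbb Z$. Then $\cos(\pi\|z-z'\|^2/2)=yy'$ on the support of the data, and this kernel learns from one sample.

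Combining Proposition 1 with Theorems 2–4 gives the comparison.

**Corollary 1.** Consider Example 1 with $0<\alpha<1$ and even $\theta$. Take $\bar R$ and $\lambda_1$ as in Proposition 1, and let $n\asymp d^\kappa$ with $\kappa>0$. The following hold in probability.

- If $1-\alpha<\kappa<k(1-2\alpha)$, the tuned MFLD minimizer has vanishing error, and every rotationally invariant kernel classifier has error $\Omega(1)$.
- If $k(1-2\alpha)<\kappa<1-\alpha$, then $f_{\rm ker}$ has vanishing error, and $\operatorname{err}(f_\lambda)\ge\frac14-o(1)$ for all $\lambda>0$.

The first range is nonempty exactly when $\alpha<\frac{k-1}{2k-1}$, and the second exactly when $\alpha>\frac{k-1}{2k-1}$.

## 6 CONCLUSION

On aligned parity, $d_{\rm eff}$ is the true sample scale of the MFLD minimizer with fixed output scale and prior. Kernels are governed by a different quantity, $\|\Sigma\|_F^2/\|\Sigma\|^2$. They pay its $k$-th power, but it falls faster as the anisotropy grows, so they eventually win. It remains open whether early stopping, or letting $\bar R$ and $\lambda_1$ depend on $d$, allows MFLD to recover this gain.

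---

# Appendix

## A PROOF OF THEOREM 1

### A.1 Notation and the training inputs

Divide all parameters by $\tau=(2\lambda_1)^{-1/2}$. The prior becomes standard normal and the activation becomes $\omega(t)=\tanh(\tau t)$. Let $G\sim\gamma=N(0,1)$ and $\phi(t)=\mathbb E\,\omega(t+G)$. Since $|\omega''|\le2\tau\omega'$,

$$\phi'(t)\ge\phi'(0)e^{-2\tau|t|}.\tag{2}$$

Put

$$\eta=n\|\Sigma\|,\quad\sigma=\|\Sigma\|_F,\quad\Lambda=\sqrt n\,\sigma,\quad D=n\sigma+n^2\sigma^2,\quad a=\frac1{n\lambda}.$$

We have $\eta\to0$ and $\sigma^2\le\|\Sigma\|\le\sigma$. Hence $\Lambda\le\sqrt\eta$ and $D=o(n)$.

Let $Z$ be the matrix with rows $z_i$, and define

$$K=ZZ^\top,\qquad J=I-K^{-1},\qquad\Gamma=Z\Sigma Z^\top.$$

For a test point $z$, put $u=Zz$ and $r=K^{-1}u$. Then $\mathbb E_zuu^\top=\Gamma$ and $\operatorname{tr}\Gamma=\Lambda^2$. Let $n_\pm$ be the class sizes. A vector in $\mathbb R^n$ is *class-constant* if its $i$-th entry depends only on $y_i$.

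We repeatedly use the entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.

**Lemma 1.** For each $\varepsilon>0$ and all large $d$, the following hold with probability at least $1-\varepsilon$, with constants depending on $\varepsilon$. We have $n_\pm=n/2+O(\sqrt n)$ and $\|K-I\|+\|J\|\lesssim\sqrt\eta$. For every class-constant $v$ with $\|v\|_\infty\le1$,

$$\|J\|_F^2+\sum_i|J_{ii}|+\|Jv\|^2+|v^\top Jv|\lesssim D,\qquad v^\top\Gamma v\lesssim\Lambda^2,\qquad\|\Gamma\|D\lesssim\sqrt\eta\,\Lambda^2 .$$

*Proof.* For a unit vector $v$, the variables $X_j=\sum_iv_ix_{ij}$ are independent and sub-Gaussian with variance one. Moreover $v^\top Kv=\sum_js_j^2X_j^2$ and $v^\top\Gamma v=\sum_js_j^4X_j^2$. Bernstein's inequality and a net of size $9^n$ give

$$\|K-I\|\lesssim\Lambda+\eta,\qquad\|\Gamma\|\lesssim\sigma^2+n\|\Sigma\|^2.$$

Thus $\|\Gamma\|D/\Lambda^2\lesssim\sigma+n\sigma^2+n\|\Sigma\|^2/\sigma+\eta^2\lesssim\sqrt\eta$.

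The matrix $E=K-I$ has zero diagonal, and $\mathbb Ez=\mathbb E\,yz=0$. So for $v,v'\in\{\mathbf 1,(y_i)_i\}$, each of $\|E\|_F^2$, $\|Ev\|^2$ and $(v^\top Ev')^2$ has expectation at most $2n^2\sigma^2$. Also $\mathbb E\,v^\top\Gamma v=\Lambda^2$. Markov's inequality and the identities $J=K^{-1}E=E-EK^{-1}E$ give the remaining bounds. ∎

It suffices to prove Theorem 1 along an arbitrary sequence of samples satisfying Lemma 1 and an arbitrary sequence of admissible $\lambda$. This also gives uniformity in $\lambda$. By Assumption 1, after passing to a subsequence we are in one of three cases:

$$\text{(I) }a=O(1);\qquad\text{(II) }a\to\infty\text{ and }a\le\eta^{-C};\qquad\text{(III) }a\ge d_{\rm eff}^2.$$

Set $U=1$ in case (I), and $U=(\log a)/(2\tau)$ otherwise.

Let $p=Zw$, and let $\pi$ be the law of $(p,b,b')$ under $\mu_\lambda$. The prior law of this triple is $\nu_K=N(0,K)\otimes\gamma\otimes\gamma$. By (1),

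$$\frac{d\pi}{d\nu_K}\propto\exp\Big(\sum_ia_iy_i[\omega(p_i+b)+2\omega(b')]\Big),\qquad a_i=\frac{\bar Ra}{3(1+e^{y_if_\lambda(z_i)})}\asymp a.\tag{3}$$

The density (1) depends on $w$ only through $p$. Therefore $\pi$ minimizes $L+\lambda\mathrm{KL}(\cdot\|\nu_K)$, and

$$\langle w,z\rangle\mid(p,b,b')\ \sim\ N\big(\langle r,p\rangle,\ 1-\langle r,u\rangle\big).\tag{4}$$

The network $f_\lambda$ is an increasing affine function of $F(z)=\mathbb E_{\mu_\lambda}\omega(\langle w,z\rangle+b)$, so we study $F$.

### A.2 The orthogonal reference problem

Let $\pi_0$ minimize $L+\lambda\mathrm{KL}(\cdot\|\nu_I)$, and write $\mathbb E_0$ for its expectation. It has the form (3) with $K=I$. By uniqueness and permutation symmetry, its weights take two values $a_\pm\asymp a$, according to the label.

Given $b$, the $p_i$ are independent under $\pi_0$. For a sample with label $y$, the variable $t=yp_i$ has density proportional to $e^{a_y\omega(t+yb)}$ with respect to $\gamma$. This density is increasing, so $t$ has positive mean.

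Let $\mathcal G$ be the whole space in case (I), and $\{|b|\le U/2\}$ otherwise. Define

$$\bar p(b)=\mathbf 1_{\mathcal G}\,\mathbb E_0[p\mid b],\qquad\Delta=p-\bar p(b).$$

The vector $\bar p(b)$ is class-constant.

**Lemma 2.** On $\mathcal G$ we have $\|\bar p\|_\infty\lesssim U$, and under $\pi_0(\cdot\mid b)$ each $\Delta_i$ has sub-Gaussian norm $O(1)$. For some $c>0$,

$$\mathbb E_0\big[e^{c\|p\|^2};\mathcal G^c\big]\le\rho,$$

where $\rho=0$ in case (I) and $\rho=e^{-cnU^2}$ otherwise. If $a\to\infty$, then also $y_i\bar p_i\ge U/3$ on $\mathcal G$, and for every fixed $\varepsilon\in(0,1)$,

$$\pi_0(|b|>\varepsilon U)\le e^{-\varepsilon^2nU^2/3}.\tag{5}$$

*Proof.* In case (I) the conditional densities are uniformly bounded, which gives the claims. Suppose $a\to\infty$, and put

$$V_\pm(b)=-\log\mathbb E\,e^{-a_\pm(1-\omega(G+b))}.$$

These functions are nonnegative and nonincreasing. The penalty $a_\pm(1-\omega(s))$ tends to zero for $s\ge(1+\varepsilon)U$. It is at least $ca^\varepsilon\gg U^2$ for $s\le(1-\varepsilon)U$. Gaussian tail estimates therefore give

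$$V_\pm(sU)/U^2\to\tfrac12(1-s)_+^2,$$

locally uniformly in $s$.

The $\gamma$-density of $b$ is proportional to $e^{-n_+V_+(b)-n_-V_-(-b)}$. At $b=sU$ with $|s|\le1$, the exponent is $-nU^2(1+s^2+o(1))/2$. For $|s|\ge1$ it is at most $-nU^2(1-o(1))$, by monotonicity. Comparing with the region $|b|\le1$ proves (5).

The same comparison shows that $(p,b)$ has density at most $e^{nU^2}$ with respect to its prior. Hence $\mathbb E_0e^{\|p\|^2/4}\le e^{2nU^2}$. Hölder's inequality and (5) now give the bound on $\mathcal G^c$.

Finally fix $|b|\le U/2$. The $\gamma$-density of $t$ is $\exp(V_y(yb)-a_y(1-\omega(t+yb)))$. The estimates above show that $t+yb=(1+o(1))U$ with probability $1-o(1)$. On $\{t+yb\ge0\}$ the law is $1$-strongly log-concave, because $\omega$ is concave there. That part is therefore sub-Gaussian with norm $O(1)$ about a mean $U-yb+o(U)$. On the complement the density is at most $e^{-ca+2U^2}$, which affects neither conclusion. ∎

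### A.3 Comparing the two minimizers

**Lemma 3.** Let $\mathcal K=\mathrm{KL}(\pi\|\pi_0)+\rho$. Then $\mathcal K\lesssim U^2D+\rho$.

*Proof.* Let $\mathcal L_0=L+\lambda\mathrm{KL}(\cdot\|\nu_I)$. Convexity of $L$ and the Gibbs equation for $\pi_0$ give

$$\lambda\mathrm{KL}(\pi\|\pi_0)\le\mathcal L_0(\pi)-\mathcal L_0(\pi_0).$$

This is the lower entropy bound of Nitanda et al. (2022) and Chizat (2022).

Put $q=p^\top Jp$. Then $\log(d\nu_K/d\nu_I)=q/2+\text{const}$, so $\pi$ minimizes $\mathcal L_0-\frac\lambda2\mathbb Eq$. Consequently

$$2\,\mathrm{KL}(\pi\|\pi_0)\le\mathbb E_\pi q-\mathbb E_0q\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_0e^{q}+\log\mathbb E_0e^{-q}.$$

It remains to show that $\mathbb E_0e^{\pm q}\le e^{CU^2D}+\rho$. Since $\|J\|\to0$, the set $\mathcal G^c$ contributes at most $\rho$. Given $b$ in $\mathcal G$, write

$$q=\bar p^\top J\bar p+2\langle J\bar p,\Delta\rangle+\Delta^\top J\Delta .$$

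The first term is $O(U^2D)$. Separate the other two by Cauchy–Schwarz. The linear term contributes $O(\|J\bar p\|^2)$ to the logarithm of the expectation.

For the quadratic term we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent centered coordinates of bounded sub-Gaussian norm and $\|B\|\le c$, it gives

$$\log\mathbb Ee^{\Delta^\top B\Delta}\lesssim\sum_i|B_{ii}|+\|B\|_F^2.$$

By Lemma 1, all these terms are $O(U^2D)$. ∎

**Lemma 4.** For every bounded function $\chi$ and every $B\succeq0$,

$$\|\mathbb E_\pi[\chi(b)\Delta]\|^2\lesssim\|\chi\|_\infty^2\,\mathcal K,\qquad\mathbb E_\pi\Delta^\top B\Delta\lesssim\operatorname{tr}B+\|B\|\mathcal K.$$

For $\psi\in\{\omega,\omega'\}$, the same bounds hold for the vector $\Delta^\psi$ with entries $\psi(p_i+b)-\mathbb E_0[\psi(p_i+b)\mid b]$.

*Proof.* Assume $|\chi|\le1$. Lemma 2 gives

$$\mathbb E_0e^{\chi(b)\langle v,\Delta\rangle}\le(1+\rho)e^{C\|v\|^2}\quad\text{for all }v,$$

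where on $\mathcal G^c$ we use $\|v\|\|p\|\le\|v\|^2/(4c)+c\|p\|^2$. For $\Delta^\psi$, this estimate is Hoeffding's lemma given $b$. The entropy inequality, optimized over $v$, proves the first bound.

Now take $\chi=1$ and average over $v\sim N(0,B)$, with $\|B\|$ a small constant. This gives $\mathbb E_0e^{\Delta^\top B\Delta/2}\le(1+\rho)e^{2C\operatorname{tr}B}$. The entropy inequality and rescaling of $B$ prove the second bound. ∎

Put $\zeta=\eta^{1/4}+\sqrt\rho$, which tends to zero. Lemmas 1 and 3, together with $\|\Gamma\|\le\Lambda^2$, give

$$\|\Gamma\|(U^2D+\mathcal K)\lesssim U^2\zeta^2\Lambda^2.\tag{6}$$

We have $\langle r,p\rangle=\langle u,\ \bar p-J\bar p+K^{-1}\Delta\rangle$. Also $\mathbb E_z\langle u,e\rangle^2\le\|\Gamma\|\|e\|^2$ for any vector $e$ that does not depend on $z$. So Lemmas 1 and 4 yield, for $\chi=O(1)$,

$$\mathbb E_z\big|\langle r,\mathbb E_\pi[\chi(b)p]\rangle-\langle u,\mathbb E_\pi[\chi(b)\bar p]\rangle\big|^2\lesssim U^2\zeta^2\Lambda^2,\tag{7}$$

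$$\mathbb E_z\mathbb E_\pi\langle r,p\rangle^2\lesssim U^2\Lambda^2.\tag{8}$$

In each of the three cases we now find an increasing $\Phi$ and a class-constant $v$ with $y_iv_i>0$ such that

$$F(z)=\Phi\big(\langle u,v\rangle+o(\|v\|_\infty\Lambda)\big)$$

in probability over $z$. Normalizing $v$ then proves Theorem 1.

### A.4 Case (I): bounded weights

We first show that the bias does not saturate the activation:

$$\pi(|b|\le B_0)\ge c\quad\text{for some constants }B_0,c>0.\tag{9}$$

Let $S=\sum_ia_iy_i$. The $\gamma$-density of $b'$ is proportional to $e^{2S\omega(b')}$. If $S$ exceeds a large constant, then $\mathbb E_\pi\omega(b')\ge3/4$, so $f_\lambda\ge\bar R/6$ everywhere. By (3), every negative sample then has at least $e^{\bar R/6}$ times the weight of every positive sample. Since $n_+/n_-\to1$, this forces $S<0$, a contradiction. By symmetry, $|S|=O(1)$.

The $\gamma$-density of $b$ is proportional to $e^{S\phi(b)+M(b)}$, where

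$$M(b)=\log\mathbb E_{p\sim N(0,K)}\exp\sum_ia_iy_i\big(\omega(p_i+b)-\phi(b)\big).$$

For $|b|\le1$, apply the entropy inequality to the Gaussian with means $tay_i$ and covariance $K$. For a small constant $t$, this gives $M(b)\ge(ct-t^2)na^2\ge c'na^2$.

For an upper bound we use Theorem 1 of Chen et al. (2015). If $K\preceq2I$ has unit diagonal and $g_i\ge0$, it states that $\mathbb E\prod_ig_i(p_i)\le\prod_i(\mathbb Eg_i(G)^2)^{1/2}$. Since $a$ is bounded, we obtain

$$M(b)\lesssim na^2\operatorname{Var}\omega(G+b).$$

This variance tends to zero as $|b|\to\infty$. Hence $\sup_{|b|>B_0}M\le\inf_{|b|\le1}M$ for a constant $B_0\ge1$, and (9) follows.

Next interpolate with $\xi_t=t\langle w,z\rangle+\sqrt{1-t^2}\,G$, where $G$ is independent of the parameters. Under the prior, $\xi_t$ has variance one and covariance $tu_i$ with $p_i$. Let $W_i=a_iy_i\omega'(p_i+b)$. Gaussian integration by parts gives

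$$F(z)-\mathbb E_\pi\phi(b)=\int_0^1\mathbb E\big[\langle u,W\rangle\,\omega'(\xi_t+b)\big]\,dt,$$

where the expectation is under $\mu_\lambda\otimes\gamma$. By (4), the conditional mean of $\omega'(\xi_t+b)$ given $(p,b)$ is $\phi'(b)+O(|\langle r,p\rangle|+\|u\|)$. Thus

$$F(z)=\mathbb E_\pi\phi(b)+\langle u,\mathbb E_\pi[\phi'(b)W]\rangle+O\Big(\mathbb E_\pi\big[|\langle u,W\rangle|\,(|\langle r,p\rangle|+\|u\|)\big]\Big).\tag{10}$$

By Lemma 4 for $\Delta^\omega$, the vector $(f_\lambda(z_i))_i$ is within $O(\sqrt{\mathcal K})$ of a class-constant vector with entries in $[-\bar R,\bar R]$. By (3), there is then a class-constant $\bar a$ with $\bar a_i\asymp a$ and $\sum_i(a_i-\bar a_i)^2\lesssim a^2\mathcal K$. Write

$$W_i=\bar W_i(b)+\bar a_iy_i\Delta^{\omega'}_i+(a_i-\bar a_i)y_i\omega'(p_i+b),$$

where $\bar W_i(b)=\bar a_iy_i\mathbb E_0[\omega'(p_i+b)\mid b]$ is class-constant.

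Set $v=\mathbb E_\pi[\phi'(b)\bar W]$. By (9), $y_iv_i\gtrsim a$. Lemma 4 and (6) give

$$\|\mathbb E_\pi[\phi'(b)W]-v\|^2\lesssim a^2\mathcal K,\qquad\mathbb E_\pi W^\top\Gamma W\lesssim a^2\Lambda^2.$$

Insert these in (10), and use (6), (8) and Cauchy–Schwarz. The result is

$$\mathbb E_z\big|F(z)-\mathbb E_\pi\phi(b)-\langle u,v\rangle\big|\lesssim a\zeta\Lambda+a\Lambda^2=o(\|v\|_\infty\Lambda).$$

This proves the claim with an affine $\Phi$.

### A.5 Case (II): polynomially large weights

By (4) and Taylor's theorem,

$$F(z)=\mathbb E_\pi\phi(b)+\langle r,\mathbb E_\pi[\phi'(b)p]\rangle+O\big(\mathbb E_\pi\langle r,p\rangle^2+\|u\|^2\big).$$

Set $v=\mathbb E_\pi[\phi'(b)\bar p]$. By (7), (8) and $\eta\le a^{-1/C}$, there is $\varepsilon_0\in(0,1)$ with

$$\mathbb E_z\big|F(z)-\mathbb E_\pi\phi(b)-\langle u,v\rangle\big|\lesssim U\zeta\Lambda+U^2\Lambda^2\lesssim a^{-\varepsilon_0}\Lambda.$$

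For fixed $\varepsilon$, the entropy inequality, (5) and $D=o(n)$ give

$$\pi(|b|>\varepsilon U)\le\frac{3(\mathcal K+\log2)}{\varepsilon^2nU^2}\to0.\tag{11}$$

Take $\varepsilon=\varepsilon_0/2$. On $\{|b|\le\varepsilon U\}$, (2) gives $\phi'(b)\gtrsim a^{-\varepsilon}$, and Lemma 2 gives $y_i\bar p_i\ge U/3$. Elsewhere $\phi'(b)y_i\bar p_i\ge0$. So $y_iv_i\gtrsim a^{-\varepsilon_0/2}$, which proves the claim with an affine $\Phi$.

### A.6 Case (III): very large weights

Here the activation may saturate, so we use log-concavity in place of Taylor expansion. Note that $n\le\sqrt a$ and $\sigma\ge a^{-1/2}$.

With respect to its prior, $(p,b)$ has density proportional to

$$\exp\Big(-\sum_ia_i\big(1-y_i\omega(p_i+b)\big)\Big).$$

Shifting each $p_i$ by $2Uy_i$ in the entropy inequality shows that the normalizing constant is at least $e^{-CnU^2}$. The density is therefore at most $e^{CnU^2}$ everywhere. Since $nU^2=o(a)$, it is at most $e^{-ca}$ outside the convex set

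$$\mathcal O=\{y_i(p_i+b)\ge0\text{ for all }i\}.$$

Let $\mathbb E_+$ denote expectation under $\pi(\cdot\mid\mathcal O)$, and put $\hat p=\mathbb E_+p$. The first density bound gives $\mathbb E_+|b|+\|\hat p\|\lesssim\sqrt n\,U$. By the second, conditioning on $\mathcal O$ changes $F$ and the mean of $p$ by $O(e^{-c'a})$. The conditioned law of $(p,b)$ is $\frac12$-strongly log-concave.

Fix $z$ with $\|u\|\le1$, which excludes a set of probability $o(1)$. For $0\le s\le1$ define

$$\phi_s(t)=\mathbb E\,\omega\big(t+\sqrt{1-s\langle r,u\rangle}\,G\big),\qquad\Xi(t,s)=\mathbb E_+\phi_s\big(b+t+s\langle r,p-\hat p\rangle\big).$$

The function $\Phi(t)=\Xi(t,0)$ is strictly increasing and does not depend on $z$. By (4),

$$F(z)=\Xi(\langle r,\hat p\rangle,1)+O(e^{-c'a}).$$

Let $Y=\phi_s'(b+t+s\langle r,p-\hat p\rangle)$. Since $|\phi_s''|\le2\tau\phi_s'$, the function $\log Y$ is $O(1)$-Lipschitz in $(p,b)$. Concentration for strongly log-concave laws gives

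$$\mathbb E_+Y^2\lesssim(\mathbb E_+Y)^2,\qquad\mathbb E_+\langle r,p-\hat p\rangle^2\lesssim\|u\|^2.$$

Using $\partial_s\phi_s=-\frac12\langle r,u\rangle\phi_s''$, we get

$$|\partial_s\Xi|\le|\mathbb E_+Y\langle r,p-\hat p\rangle|+\tau\langle r,u\rangle\,\mathbb E_+Y\le C\|u\|\,\partial_t\Xi.$$

Integrating along lines of slope $\pm C\|u\|$ yields

$$\Phi(t-C\|u\|)\le\Xi(t,1)\le\Phi(t+C\|u\|).$$

For $|t|\lesssim\sqrt n\,U$, (2) and Jensen's inequality give $\Phi'(t)\ge e^{-C\sqrt nU}$. The additive error $O(e^{-c'a})$ therefore moves the argument of $\Phi$ by at most $1/a\le\Lambda$. Hence

$$F(z)=\Phi\big(\langle r,\hat p\rangle+O(\|u\|+\Lambda)\big).$$

Set $v=\mathbb E_\pi\bar p$. The bound (11) holds in this case too, so $y_iv_i\ge U/4$. By (7), $\langle r,\hat p\rangle=\langle u,v\rangle+o(U\Lambda)$ in $L^2$. Finally, $\mathbb E_z\|u\|^2=\Lambda^2$ and $U\to\infty$, so the remaining error is also $o(U\Lambda)$. This completes the proof of Theorem 1. ∎

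## B PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Let $X_{\pm,j}=\sum_{y_i=\pm1}x_{ij}$. The linear form in Theorem 1 is $\sum_j\ell_jx_j$, where

$$\ell_j=s_j^2(v_+X_{+,j}-v_-X_{-,j}).$$

Passing to a subsequence, either $\|\Sigma\|\asymp\sigma$ or $\|\Sigma\|=o(\sigma)$.

Suppose $\|\Sigma\|\asymp\sigma$. The $2\times2$ matrix $n^{-1/2}(X_{\pm,j})_{j=1,2}$ converges in law to a Gaussian matrix that is almost surely invertible. Indeed, its entries are independent if $k\ge3$. If $k=2$, its rows are $(g,g)$ and $(g',-g')$ with $g,g'$ independent.

By alignment, $\max(|\ell_1|,|\ell_2|)/\Lambda$ is therefore bounded away from zero in probability, uniformly in $v_\pm$. Say the maximum is $|\ell_1|$. Then $f_\lambda$ changes in the same direction along all but an $o(1)$ fraction of the edges that flip $x_1$. The label changes in the opposite direction along half of these edges. On each such edge, every threshold misclassifies an endpoint. The error is thus at least $\frac14-o(1)$.

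Suppose $\|\Sigma\|=o(\sigma)$. Given the labels, the $X_{\pm,j}$ with $j>k$ are independent sums of random signs. Also $\sum_js_j^8/\sigma^4\to0$. Chebyshev's and Markov's inequalities give, in probability and uniformly in $v_\pm$,

$$\sum_{j>k}\ell_j^2=\Big(\frac{v_+^2+v_-^2}2+o(1)\Big)\Lambda^2,\qquad\sum_{j}\ell_j^4=o(\Lambda^4).$$

By the Berry–Esseen theorem, $\sum_{j>k}\ell_jx_j$ gives mass $o(1)$ to every interval of length $o(\Lambda)$. The first $k$ coordinates contribute only $o(\Lambda)$. So, up to probability $o(1)$, the event $\{f_\lambda>t\}$ is determined by the coordinates $j>k$. These are independent of $y$, and the error is $\frac12+o(1)$. ∎

*Proof of Theorem 3.* Put $t_j=\tanh(s_j^2/\sigma)$. The kernel is a positive multiple of $\prod_j(1+t_jx_jx_j')$. Fix the test point. Up to that multiple, $yf_{\rm ker}(z)$ is a sum of $n$ independent terms. Each has mean $\prod_{j\le k}t_j$ and second moment $\prod_j(1+t_j^2)\le e$. Since $s_j^2\le\sigma$, we have $t_j^2\ge s_j^4/(2\sigma^2)$. Chebyshev's inequality finishes the proof. ∎

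## C KERNEL LOWER BOUND

We prove Theorem 4, with notation local to this appendix. Averaging over the relevant coordinates and applying hypercontractivity follows Wei et al. (2019) and Nitanda et al. (2024). To handle arbitrary $g_i$, we add a truncation modelled on the classical treatment of sums of independent variables.

**Reduction.** Scale the irrelevant coordinates to $\pm1$ and group them into $m=\lfloor(d-k)/2\rfloor$ pairs. Condition on the product of the two test coordinates in each pair, and on the leftover coordinate if there is one. One free sign remains for each pair; call these $u\in\{\pm1\}^m$. Let $x\in\{\pm1\}^k$ be the relevant test signs. After reparametrizing $g_i$, the predictor is

$$f_x(u)=\sum_ig_i(T_i+h_i(x)),\qquad T_i=\langle b_i,u\rangle,\quad h_i(x)=\frac\theta2\sum_{j\le k}x_{ij}(x_j-1).$$

For each value of the conditioning, the entries of the $b_i$ are independent. They equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The shifts $h_i(x)$ are even integers and vanish at $x=\mathbf 1$. They satisfy $|h_i|\le d^{1/2-\gamma}$ for a fixed $\gamma\in(0,\frac12)$.

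Fix an integer $J>12k/\gamma$, so that $n^4d^{-\gamma J/3}\to0$. Let $m_i$ be the support size of $b_i$. The orthonormal Krawtchouk polynomials of $T_i$ are

$$P_{il}(T_i)=\binom{m_i}l^{-1/2}\sum_{|S|=l}\prod_{t\in S}b_{it}u_t .$$

Call $\{|t|\le\sqrt d\log d\}$ the *window*. All arguments $T_i+h_i$ lie in it with probability $1-o(1)$. On twice the window, $|P_{il}|\le d^{o(1)}$ for fixed $l$.

With probability $1-o(1)$, the rows $b_i$ have two properties.

- **(a)** For any four or fewer rows, the number of columns showing each pattern is within $\sqrt d\log d$ of its mean.
- **(b)** For $k\le l\le2J$, the Gram matrix $G_l$ of the functions $P_{il}(T_i)$ satisfies $G_l\succeq I/2$.

Property (a) follows from Hoeffding's inequality. For (b), condition on all $m_i\ge m/3$. The Fourier coefficient vectors of the $P_{il}(T_i)$ are then independent unit vectors in dimension $\binom ml\ge n$. By symmetry they are isotropic up to scale. For such vectors, Theorem 5.62 of Vershynin (2012) states that

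$$\mathbb E\|G_l-I\|\lesssim\Big(\log n\cdot\mathbb E\max_i\sum_{j\ne i}(G_l)_{ij}^2\Big)^{1/2}.$$

Given the supports, $(G_l)_{ij}$ is a centered polynomial of bounded degree in the signs, with variance $O(d^{-l})$. By hypercontractivity (O'Donnell, 2014, Chapter 9), the right side is at most $(nd^{-l+o(1)})^{1/2}=o(1)$.

By Markov's inequality, with probability $1-o(1)$ both properties hold for a $1-o(1)$ fraction of the conditioning values. So it suffices to prove a constant error bound under (a) and (b).

**Lemma 5.** Let $h,h'$ be even integers of size at most $d^{1/2-\gamma}$.

1. Let $|r|\le1$ be supported on the window and orthogonal to polynomials of degree $2J$ under the law of $T_i$. The conditional mean of $r(T_i+h)$, given up to three other $T_j$, has $L^2$ norm $O(d^{-\gamma J/3})$.
2. Let $0\le\varphi,\varphi'\le1$ be supported on the window, and let $i\ne j$. Then $\mathbb E\varphi(T_i+h)=(1+o(1))\mathbb E\varphi(T_i)$, and
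$$\mathbb E\,\varphi(T_i+h)\varphi'(T_j+h')\le(1+o(1))\,\mathbb E\varphi(T_i)\,\mathbb E\varphi'(T_j)+O(d^{-J/6}).$$

*Proof.* Split the support of $b_i$ according to the pattern of the other rows. At least $m/20$ coordinates have the zero pattern; call them private. Within each other part, match coordinates where $b_i=1$ with coordinates where $b_i=-1$. By (a), only $O(\sqrt d\log d)$ of them remain unmatched.

Flipping a private coordinate of $u$, or swapping a matched pair, preserves the other $T_j$. Averaging $P_{il}(T_i)$ over these operations removes every set $S$ that contains a private coordinate or splits a pair.

If $l\ge\log^2d$, the surviving fraction of sets is at most $(19/20)^l$. For smaller $l\ge1$, at most $(l+1)(C\sqrt d\log d)^l$ sets survive out of at least $(m_i/l)^l$. Hence, for every fixed $C$,

$$\big\|\mathbb E[P_{il}(T_i)\mid\text{other }T_j]\big\|_2\le d^{-l/6}+d^{-C}\qquad(l\ge1).\tag{12}$$

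The ratio $\Pr(T_i=t-h)/\Pr(T_i=t)$ is a product of $|h|/2$ factors of the form $(m_i\pm t+O(|h|))/(m_i\mp t+O(|h|)).$ It is analytic and equal to $1+o(1)$ on the complex disc $|t|\le d^{(1+\gamma)/2}$. This proves the first assertion of part 2.

By Cauchy's estimate, the degree-$J$ Taylor polynomial of this ratio approximates it on the window to within $d^{-\gamma J/3}$. Orthogonality of $r$ then gives

$$\mathbb E\,r(T_i+h)P_{il}(T_i)=O(d^{-\gamma J/3})\qquad(l\le J).$$

Applying (12) to the levels $l>J$ proves part 1.

For the rest of part 2, expand both shifted functions in Krawtchouk polynomials. Different levels are orthogonal. Level zero gives the main term. For $1\le l\le J$, the coefficients are at most $d^{o(1)}\mathbb E\varphi$ and $d^{o(1)}\mathbb E\varphi'$. For $l>J$ they are at most one. Now apply (12). ∎

*Proof of Theorem 4.* Let $\varepsilon>0$ be a small constant; the constants $C$ below do not depend on it. Suppose that for every $x$, the function $f_x$ errs with probability at most $\varepsilon^2$. We derive a contradiction.

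**Truncation.** Define

$$\mathcal E=\sum_i\ \min_{\deg q\le2J}\mathbb E\big[\min\{(g_i-q)^2(T_i),1\};\ T_i\in\text{window}\big].$$

Subtract a tiny constant from $f$, and then perturb the $g_i$ generically, without changing any prediction. When $f$ is multiplied by a positive scalar, $\mathcal E$ then varies continuously from $0$ to $n(1-o(1))$. Scale $f$ so that $\mathcal E=\varepsilon$.

Let $q_i$ be the minimizers. Let $r_i$ equal $g_i-q_i$ at window points where $|g_i-q_i|\le1$, and zero elsewhere. Call the other window points *jumps*. By minimality, $q_i$ is a least-squares fit on the non-jump points. So $r_i$ is orthogonal to polynomials of degree $2J$. We have

$$\varepsilon=V+\beta,\qquad V=\sum_i\mathbb Er_i(T_i)^2,\qquad\beta=\sum_i\Pr(T_i\text{ is a jump}).$$

Put $Q_x=\sum_iq_i(T_i+h_i(x))$ and $R_x=\sum_ir_i(T_i+h_i(x))$. Let $N_x$ count the arguments that are jumps. In the moments below, Lemma 5 makes negligible every term containing a factor $r_i$ whose index occurs only once. Its second part handles the other terms. Up to additive errors $o(1)$,

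$$\mathbb ER_x=0,\quad\mathbb ER_x^2=V,\quad\mathbb ER_x^4\le\varepsilon+3\varepsilon^2,\quad\mathbb EN_x(N_x-1)\le\varepsilon^2,\quad\mathbb EN_xR_x^2\le\varepsilon^2.\tag{13}$$

The last bound also uses that $r_i$ vanishes at its own jumps.

**The polynomial part has little correlation with parity.** Let $A=\max_x\|Q_x\|_2$, and write $q_i=\sum_lc_{il}P_{il}$. The unnormalized Krawtchouk polynomials have generating function $(1+\xi)^{(m_i+t)/2}(1-\xi)^{(m_i-t)/2}$. Therefore $\binom{m_i}l^{1/2}\mathbb EP_{il}(T_i+h)$ is the coefficient of $\xi^l$ in $\big(\frac{1+\xi}{1-\xi}\big)^{h/2}$.

This coefficient is a fixed polynomial of degree $l$ in $h$. At $h=h_i(x)$ it is orthogonal to $y$ when $l<k$. By Cauchy–Schwarz and (b),

$$\big|\mathbb E_x[y\,\mathbb EQ_x]\big|\le C\sqrt n\Big(\frac\theta{\sqrt d}\Big)^k\sum_{l=k}^{2J}\Big(\sum_ic_{il}^2\Big)^{1/2}=o(1)\,A.\tag{14}$$

Let $H_x=Q_x+R_x$. It equals $f_x$ except with probability $\beta+o(1)$, so $\Pr(yH_x<0)\le2\varepsilon^2+\beta$. Hölder's inequality gives

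$$\mathbb E|H_x|\le y\,\mathbb EH_x+2\|H_x\|_4(2\varepsilon^2+\beta)^{3/4}.$$

The $L^1$, $L^2$ and $L^4$ norms of $Q_x$ are comparable, by hypercontractivity. Summing over $x$ and using (13) and (14), we obtain

$$\max_x\mathbb E|H_x|\le C(A+\varepsilon^{1/4})(\varepsilon^2+\beta)^{3/4}.\tag{15}$$

Also $A\le C\max_x\mathbb E|H_x|+C\sqrt\varepsilon$. For small $\varepsilon$, these two bounds give $A\le C\sqrt\varepsilon$.

**Jumps are rare.** Jumps of one sign carry mass at least $\beta/2$. Choose $x$ whose label has the opposite sign. By Bonferroni's inequality, such a jump occurs with probability at least $\beta/2-2\varepsilon^2$. It causes a mistake unless $N_x\ge2$, $|R_x|>1/3$ or $|Q_x|>1/3$.

By (13) and $\mathbb EQ_x^4\le C\varepsilon^2$, a jump coincides with one of these exceptions with probability $O(\varepsilon^2)$. Hence $\beta\le C\varepsilon^2$.

**Contradiction.** Now (15) gives $\mathbb E|H_{\mathbf 1}|\le C\varepsilon^{7/4}$. At $x=\mathbf 1$ there is no shift, so $R_{\mathbf 1}$ is orthogonal to $Q_{\mathbf 1}$. Therefore

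$$V-o(1)\le\mathbb EH_{\mathbf 1}^2\le(\mathbb E|H_{\mathbf 1}|)^{2/3}(\mathbb EH_{\mathbf 1}^4)^{1/3}\le C\varepsilon^{3/2}.$$

For small $\varepsilon$ this contradicts $V+\beta=\varepsilon$. So the conditional error is at least $2^{-k}\varepsilon^2$, which proves the theorem. ∎
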